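# SEPARATING AFFILIATION FROM UNOBSERVED HETEROGENEITY IN FIRST-PRICE AUCTIONS

Claude

*Autonomous unpublished manuscript*

We study symmetric first-price auctions in which private values are affiliated and also depend, nonseparably, on a continuous scalar state that bidders observe and the analyst does not. Given the state, values have a smooth positive density on a cube. Suppose that the state raises values and leaves their copula unchanged. With three or more bidders, bids alone then identify the value distribution, the equilibrium strategy, and the distribution of each order statistic of values, in every state. No instrument or proxy is needed. Identification fails with two bidders, and it fails if the copula may depend freely on the state. If the largest possible bid increases with the state, identification holds for state-dependent Archimedean copulas with four bidders, and for linearly independent finite mixtures with five. With an unchanged copula and $R\ge5$ derivatives, a minimum distance estimator based on $L$ auctions recovers the value density, away from its boundaries, at the rate $L^{-(R-4)/(2R+4)}$. We do not show that this rate is optimal.

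KEYWORDS: First-price auctions, affiliation, unobserved heterogeneity, nonparametric identification, Volterra equations.

## 1. INTRODUCTION

BIDS SUBMITTED IN THE SAME AUCTION are usually correlated, even after conditioning on the recorded characteristics of the object. There are two standard explanations. Under *affiliation*, a bidder's value is informative about her rivals' values. Under *unobserved heterogeneity*, all bidders know something about the object that the analyst does not. A markup depends on the distribution of rival bids given what the bidder knows. The two explanations therefore lead in general to different values, rents, and optimal reservation prices.

Guerre, Perrigne, and Vuong (2000), hereafter GPV, exclude both, through their Condition C1 and their footnote 11. Later work has admitted each in the absence of the other. Li, Perrigne, and Vuong (2000, 2002) treat affiliation. Krasnokutskaya (2011) treats separable heterogeneity. Hu, McAdams, and Shum (2013), D'Haultfœuille and Février (2015), and Luo, Sang, and Xiao (2022) treat nonseparable heterogeneity. These last four papers assume that values are independent given the state, so that the state accounts for all of the correlation.

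Methods that admit both sources use more than bids. Some require an observable that reveals the state, such as the number of bidders (Campo, Perrigne, and Vuong (2003), Haile, Hong, and Shum (2003)) or the reservation price (Roberts (2013)). Compiani, Haile, and Sant'Anna (2020) combine separability with an entry model and an instrument. Haile and Kitamura (2019) survey these alternatives. To our knowledge, no earlier result separates the two sources nonparametrically from bids alone.

This paper asks whether that can be done, what it requires, and whether the solution is stable enough for estimation.

The starting point is GPV's Proposition 1. Given what bidders know in common, the bid density is smooth on its support and stays positive up to the largest possible bid. Affiliation changes the shape of this density, whereas public information also moves its edge. Averaging over a moving edge leaves a *kink* in the observed joint density wherever the two highest bids are equal. Smooth affiliation contributes nothing to that kink, however strong it is. The kink at level $t$ comes only from auctions whose largest possible bid is $t$, so it lets the analyst condition on the unobserved state. A third bid then shows how bids vary with the state. Three integral equations in one variable recover the features of affiliation that enter the markup.

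Two earlier ideas are close. D'Haultfœuille and Février (2015) use moving supports to reveal a latent variable from conditionally independent measurements; see also Luo and Xiao (2019). Guerre and Luo (2026) use jumps in the winning bid density, and in its derivatives, to identify unobserved competition under independence. What is new here is that the kink on the diagonal isolates the state *without* conditional independence.

The regularity condition is the counterpart of GPV's Assumption A2, but here it has identifying content. It requires a copula density that is smooth and positive on the closed cube, which excludes the Gaussian copula, for example. Section 2.4 shows that the condition cannot simply be dropped.

Section 2 presents the model, the identification theorem, and its limits. Section 3 treats stability and estimation. Section 4 lets affiliation vary with the state, and Section 5 concludes. Proofs are in three appendices.

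## 2. MODEL AND IDENTIFICATION

### 2.1. *The Auction Model*

One object is sold to $I\ge2$ risk neutral bidders in a first-price sealed-bid auction with a nonbinding reservation price. All bidders observe a continuous scalar state $X$, normalized to be uniform on $[0,1]$. Bidder $i$ has the private value
$$V_i=V(A_i,X),$$
where $V(\cdot,x)$ is the quantile function of the value distribution $F(\cdot|x)$, whose density is $f(\cdot|x)$. Given $X=x$, the ranks $(A_1,\dots,A_I)$ have copula $C(\cdot|x)$, with a symmetric and affiliated density $c(\cdot|x)$. We call $\theta=(V,c)$ a *structure*. The analyst observes the $I$ bids but not $X$. Their joint distribution function is $P=P_\theta$. Recorded covariates are held fixed.

A prime denotes differentiation in the first argument. Omitting $x$, let
$$m(\alpha)=\int_{[0,\alpha]^{I-1}}c(\alpha,a)\,da,\qquad \tau(\alpha)=(I-1)\int_{[0,\alpha]^{I-2}}c(\alpha,\alpha,a)\,da,\qquad \Omega=\frac m\tau. \tag{1}$$
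Thus $m(\alpha)$ is the density of winning with rank $\alpha$, and $\tau(\alpha)$ is the density of tying with the strongest rival at that rank. Bidders play the symmetric equilibrium of Milgrom and Weber (1982). They bid $B_i=B(A_i,X)$, where
$$B(\alpha,x)=\int_0^\alpha V(a,x)\,d\Lambda(a|\alpha),\qquad \Lambda(a|\alpha)=\exp\Big(-\int_a^\alpha\frac{ds}{\Omega(s)}\Big). \tag{2}$$
This is the only bounded solution of the first-order condition
$$V=B+\Omega B'. \tag{3}$$
Equation (3) is the quantile form of the inversion in Li, Perrigne, and Vuong (2002). Under independence, $\Omega(\alpha)=\alpha/(I-1)$ and (3) is GPV's formula. When $X$ is unobserved, neither $B$ nor $\Omega$ can be read directly from the data.

### 2.2. *Regularity Assumptions and Key Properties*

Let $R\ge1$ be an integer, and let $u(x)=B(1,x)$ be the largest possible bid in state $x$.

ASSUMPTION A1: *$V$ has $R+1$ continuous derivatives on $[0,1]^2$, with $V'>0$. The density $c$ is positive and has $R$ continuous derivatives on $[0,1]^I\times[0,1]$.*

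ASSUMPTION A2: *$u(\cdot)$ is continuously differentiable with a positive derivative.*

ASSUMPTION A3: *The copula does not depend on $x$, and $\partial_xV(\alpha,x)>0$ for $\alpha>0$.*

Assumption A3 says that each value is an increasing function of the state and of a private signal, and that the signals are independent of the state. Additive and multiplicative specifications are special cases. Neither $V$ nor $c$ is parametric. The lowest value may be constant or may move with the state.

Under A2 we can index states by $U=u(X)$, which has a continuous positive density $\mu$ on an interval $[\underline u,\bar u]$. We then write $B(\alpha|u)$ and $V(\alpha|u)$. Given $U=u$, a bid has distribution $G(\cdot|u)$, density $g(\cdot|u)$, and support $[\ell(u),u]$. Let $\mathcal S=\{(b,u):\underline u\le u\le\bar u,\ \ell(u)\le b\le u\}$.

PROPOSITION 1: (i) *Under A1 and A2, $g$ is positive on $\mathcal S$, and $g$ and $g'$ are continuous there.*

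(ii) *A1 and A3 imply A2. They also imply that $B$ is $C^{R+1}$, that $\partial_xB>0$ for $\alpha>0$, that $G$ is $C^{R+1}$ on $\mathcal S$, and that $\mu$ is $C^R$.*

For $y=(y_3,\dots,y_I)$, with infinite coordinates allowed, and for $b_1,b_2>\min_jy_j$, let
$$H(b_1,b_2;y)=\partial_1\partial_2P(b_1,b_2,y).$$
This is the density of the first two bids, jointly with the event that the other bids lie below $y$. For $t>\min_j y_j$, define the *kink*
$$K(t,y)=\lim_{\epsilon\downarrow0}\frac{H(t,t;y)-H(t+\epsilon,t-\epsilon;y)}{\epsilon}. \tag{4}$$
The function $H$ is symmetric in $(b_1,b_2)$, so $K$ would vanish if $H$ were differentiable. Write $C_{12}=\partial_1\partial_2C$.

PROPOSITION 2: *Let $I\ge3$ and assume A1 and A2. Then $H$ is continuous and the limit (4) exists. It is zero for $t\notin[\underline u,\bar u)$. For $t\in[\underline u,\bar u)$,*
$$K(t,y)=\mu(t)\,g(t|t)^2\,C_{12}\big(1,1,G(y_3|t),\dots,G(y_I|t)\,\big|\,U=t\big). \tag{5}$$

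We extend $K$ to $t=\bar u$ and to all $y$ by (5). Up to a factor depending on $t$, the observable function $K(t,\cdot)$ is the distribution of the remaining bids given that $U=t$ and that the first two bidders have the highest possible rank.

A model that satisfies A1 and has no heterogeneity has no kink below its largest bid. It is therefore never observationally equivalent to a structure satisfying A1 and A2.

### 2.3. *Nonparametric Identification*

The following is our main result.

THEOREM 1: *Let $I\ge3$. Consider two structures that satisfy A1 and A3 and generate the same distribution of bids.*

(i) *They have the same $V$, $B$, and $\Omega$. For each $k$ and $x$, they give the same distribution to the $k$th highest value given $X=x$.*

(ii) *They also have the same copula, and hence coincide, in either of two cases:*

- (a) *$V(\alpha,x)=a_0(x)+a_1(x)v(\alpha)$ for some functions $a_0$, $a_1>0$, and $v$;*
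- (b) *both copula densities are real analytic on a neighborhood of $[0,1]^I$.*

The proof is constructive. Write $K_3(t,y)=K(t,y,\infty,\dots,\infty)$ for scalar $y$, and let
$$\Psi(\alpha)=\frac{C_{12}(1,1,\alpha,1,\dots,1)}{C_{12}(1,\dots,1)},\qquad \Gamma(b|u)=\Psi(G(b|u)),\qquad \gamma=\Gamma'.$$
The function $\Psi$ is an unknown relabeling of ranks. By A3, it is the same in every state. Proposition 2 gives
$$\Gamma(y|t)=\frac{K_3(t,y)}{K_3(t,t)},\qquad \mu(t)\propto\frac{K_3(t,t)}{\gamma(t|t)^2}. \tag{6}$$
Hence the following operators are known:
$$T_j\phi(b)=\int_{b\vee\underline u}^{\bar u}\phi(\Gamma(b|u))\,\gamma(b|u)^j\,\mu(u)\,du,\qquad \ell(\bar u)<b\le\bar u. \tag{7}$$

Let $\psi$ be the density of $\Psi(A_1)$. Define $m^*$ and $\tau^*$ by (1), with $c$ replaced by the joint density of the $\Psi(A_i)$. Let $w_0$, $w_1$, and $w_2$ be the observable densities of bidding $b$, of winning with $b$, and of tying with the strongest rival at $b$. Then
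$$w_0=T_1\psi,\qquad w_1=T_1m^*,\qquad w_2=T_2\tau^*. \tag{8}$$
These equations involve one variable only, because the state changes neither who wins nor who ties. They are of Volterra type and have unique solutions. Finally, the rank and the value behind a bid $b$ in state $u$ are
$$G(b|u)=1-\int_{\Gamma(b|u)}^1\psi(z)\,dz,\qquad \xi(b|u)=b+\frac{m^*(\Gamma(b|u))}{\tau^*(\Gamma(b|u))\,\gamma(b|u)}. \tag{9}$$

Theorem 1 has several consequences. First, part (i) suffices for the usual policy questions. With a binding reservation price $r$ and $\alpha_r=F(r|x)$, a bidder of rank $\alpha\ge\alpha_r$ bids $r\Lambda(\alpha_r|\alpha)+\int_{\alpha_r}^\alpha V\,d\Lambda$, and the highest rank has density $Im$. Expected revenue in a second-price or English auction depends only on the distribution of the highest value and on that of the second highest. Expected revenue and expected bidder surplus are thus identified in all three formats, for every reservation price and every state.

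Second, the model is testable. By (5), $K(t,\cdot)$ must be a multiple of a distribution function. When $I\ge4$, A3 requires that its copula not depend on $t$.

Third, (2) also holds with interdependent values, once $V(\alpha,x)$ is read as a bidder's expected value given that she ties with her strongest rival at rank $\alpha$. If this function satisfies A1 and A3, the theorem identifies it. As in Laffont and Vuong (1996), private and common values remain indistinguishable for fixed $I$.

### 2.4. *Limits of Identification*

Neither the third bidder nor the restriction on the copula can be dispensed with.

THEOREM 2: *Fix $R\ge1$.*

(i) *For $I=2$, there are two structures satisfying A1 and A3 that have the same distribution of bids and different functions $V$.*

(ii) *For every $I\ge2$, there are two structures satisfying A1 and A2, with $\partial_xV>0$ for $\alpha>0$, that have the same distribution of bids and different functions $V$.*

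Some condition like A1 is also needed. Let values be independent and uniform on $[0,IU/(I-1)]$ given $U$. Bids are then uniform on $[0,U]$, and their unconditional joint density is a nonincreasing function of $\max_ib_i$. Such a density is affiliated, and the markup it implies is again $b/(I-1)$. The same bids would therefore arise if bidders did not observe $U$. That alternative violates A1, because its value density has a kink.

## 3. ASYMPTOTIC PROPERTIES

### 3.1. *Stability*

A small perturbation of a distribution can erase a kink, so one may suspect that Theorem 1 is fragile. We show that over a smoothness class the structure is a Hölder continuous function of $P$, even when $P$ is measured in the Kolmogorov norm $\|\cdot\|_\infty$.

Let $\Theta(R,M)$ be the set of structures satisfying A1 and A3 with
$$\|V\|_{C^{R+1}}\le M,\quad \|c\|_{C^R}\le M,\quad c\ge1/M,\quad V'\ge1/M,\quad \partial_xV\ge\alpha/M.$$
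Fix $\alpha_0\in(0,1/2)$ and define
$$D_0(\tilde\theta,\theta)=\sup_{\alpha\ge\alpha_0,\;x}\big(|\tilde V-V|+|\tilde B-B|\big)(\alpha,x),$$
$$D_1(\tilde\theta,\theta)=\sup_{(v,x):\ \alpha_0\le F(v|x)\le1-\alpha_0}|\tilde f(v|x)-f(v|x)|.$$

PROPOSITION 3: *Let $I\ge3$ and $R\ge5$. There is a constant $\kappa=\kappa(I,R,M,\alpha_0)$ such that, for all $\theta,\tilde\theta\in\Theta(R,M)$ and $j=0,1$,*
$$D_j(\tilde\theta,\theta)\le\kappa\,\|P_{\tilde\theta}-P_\theta\|_\infty^{(R-3-j)/(R+2)}.$$

### 3.2. *The Estimator and Its Uniform Consistency*

Let $\hat P$ be the empirical distribution function of the bid vectors from $L$ auctions. Fix a countable dense subset of $\Theta(R,M)$. Let $\hat\theta$ be its first element for which $\|P_{\hat\theta}-\hat P\|_\infty$ is within $1/L$ of the infimum over $\Theta(R,M)$.

THEOREM 3: *Let $I\ge3$ and $R\ge5$. Suppose that the bid vectors are i.i.d. with a distribution function $P^*$ such that $\|P^*-P_\theta\|_\infty\le\rho$ for some $\theta\in\Theta(R,M)$. Then, for $j=0,1$,*
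$$E\,D_j(\hat\theta,\theta)\le\kappa\,\big(L^{-1/2}+\rho\big)^{(R-3-j)/(R+2)},$$
*where $\kappa$ depends only on $(I,R,M,\alpha_0)$.*

PROOF OF THEOREM 3: By the triangle inequality,
$$\|P_{\hat\theta}-P_\theta\|_\infty\le2\|\hat P-P^*\|_\infty+2\rho+1/L.$$
Kiefer's (1961) inequality gives $E\|\hat P-P^*\|_\infty\le\kappa_IL^{-1/2}$ for every distribution on $\mathbb R^I$. Now apply Proposition 3 and Jensen's inequality. *Q.E.D.*

When the model is correct, the value density is estimated at the rate $L^{-(R-4)/(2R+4)}$. GPV's optimal rate with one *observed* covariate and *independent* values is $(\log L/L)^{R/(2R+4)}$. Both exponents tend to $1/2$ as $R$ grows, and neither depends on $I$.

The term $\rho$ covers small departures from the model. For instance, rounding bids to a grid of mesh $\delta$ removes the kink altogether, yet it gives $\rho=O(\delta)$.

## 4. STATE-DEPENDENT AFFILIATION

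Proposition 2 does not use A3. It therefore also identifies models in which the copula varies with the state, provided that each copula can be recovered from its conditional distribution at two top ranks. We give two infinite-dimensional families with this property.

ASSUMPTION A4: *For each $x$, $C(\alpha|x)=\varphi\big(\sum_i\varphi^{-1}(\alpha_i)\big)$. The generator $\varphi$ may depend on $x$. It is $C^I$ on $[0,\infty)$, with $\varphi(0)=1$, $\varphi(\infty)=0$, and $(-1)^k\varphi^{(k)}>0$ for $k\le I$.*

ASSUMPTION A5: *For each $x$, $c(\alpha|x)=\sum_{k=1}^n\pi_k\prod_ih_k(\alpha_i)$, where $\pi_k>0$ and the $h_k$ are linearly independent, positive, continuous densities on $[0,1]$. The number $n$, the $\pi_k$, and the $h_k$ may depend on $x$.*

THEOREM 4: *The distribution of bids determines the whole structure $(V,c)$:*

(i) *among structures satisfying A1, A2, and A4, if $I\ge4$;*

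(ii) *among structures satisfying A1, A2, and A5, if $I\ge5$.*

Under A5 there are two latent variables, $X$ and the component $k$. The analyst observes neither, and the bidders observe only the first. The theorem recovers the distribution of values given each pair $(x,k)$.

## 5. CONCLUSION

Suppose that values have a smooth positive density given a scalar public state. Affiliation and unobserved heterogeneity then leave different traces in first-price bids, because only the second creates a kink on the diagonal. If the state raises values and leaves their copula unchanged, three bidders suffice to separate the two sources, and two bidders do not. With enough smoothness, values can be estimated at a polynomial rate.

Several questions remain open. We do not know whether the whole copula is identified under A1 and A3 alone. We have not determined the minimax rate or given an efficient algorithm for $\hat\theta$. Copulas that are singular at the upper corner, and binding reservation prices in the data, call for further arguments.

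## APPENDIX A: PROOFS OF MATHEMATICAL PROPERTIES

### A.1. *Proofs of Regularity Properties*

PROOF OF PROPOSITION 1: Rescaling the integrals in (1) gives $1/\Omega(\alpha)=(I-1)q(\alpha)/\alpha$, where
$$q(\alpha)=\frac{\int_{[0,1]^{I-2}}c(\alpha,\alpha,\alpha a)\,da}{\int_{[0,1]^{I-1}}c(\alpha,\alpha a)\,da}.$$
The function $q$ is positive and $C^R$, with $q(0)=1$. Hence $(q(\alpha)-1)/\alpha=\int_0^1q'(\alpha s)\,ds$ is $C^{R-1}$, and
$$W(\alpha)=\exp\Big((I-1)\int_0^\alpha\frac{q(a)-1}{a}\,da\Big)$$
has $R$ derivatives in $\alpha$, jointly continuous in $(\alpha,x)$.

We have $\Lambda(\alpha s|\alpha)=s^{I-1}W(\alpha s)/W(\alpha)$, and integration by parts gives $V-B=\int_0^\alpha\Lambda V'\,da$. So (2) and (3) become
$$B(\alpha,x)=(I-1)\int_0^1s^{I-2}q(\alpha s)\frac{W(\alpha s)}{W(\alpha)}V(\alpha s,x)\,ds, \tag{A.1}$$
$$B'(\alpha,x)=(I-1)q(\alpha)\int_0^1s^{I-1}\frac{W(\alpha s)}{W(\alpha)}V'(\alpha s,x)\,ds. \tag{A.2}$$
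By (A.2), $B'$ is positive, and $B'$ and $B''$ are jointly continuous. Since $G(\cdot|u)$ is the inverse of $B(\cdot|u)$, part (i) follows.

Under A3, $q$ and $W$ do not depend on $x$. Then $B'$ is $C^R$ by (A.2). By (A.1), $\partial_xB$ is $C^R$ and is positive for $\alpha>0$. Part (ii) follows from the implicit function theorem and $\mu(u(x))=1/u'(x)$. *Q.E.D.*

The same formulas show that on $\Theta(R,M)$ the norms of $B$, $G$, and $\mu$ in these spaces are uniformly bounded. Likewise $B'$, $\partial_xB/\alpha$, $g$, $\mu$, $u-\ell(u)$, and $\bar u-\underline u$ are uniformly bounded away from zero.

PROOF OF PROPOSITION 2: For $b_1,b_2>\min_jy_j$,
$$H(b_1,b_2;y)=\int_{b_1\vee b_2\vee\underline u}^{\bar u}Q(b_1,b_2,u)\,\mu(u)\,du, \tag{A.3}$$
where an integral over an empty range is zero and
$$Q=C_{12}\big(G(b_1|u),G(b_2|u),G(y_3|u),\dots,G(y_I|u)\,\big|\,U=u\big)\,g(b_1|u)\,g(b_2|u).$$
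The integrand vanishes unless $\ell(u)<\min_jy_j$. In that case $b_1$ and $b_2$ lie above the lower boundary. By Proposition 1, $Q$ is therefore continuous on the range of integration, and it is differentiable in $(b_1,b_2)$ with bounded derivatives. In particular, $H$ is continuous.

For $t\in[\underline u,\bar u)$, the quotient in (4) equals
$$\frac1\epsilon\int_t^{t+\epsilon}Q(t,t,u)\mu(u)\,du+\int_{t+\epsilon}^{\bar u}\frac{Q(t,t,u)-Q(t+\epsilon,t-\epsilon,u)}{\epsilon}\,\mu(u)\,du.$$
The first term tends to (5). The second integrand is bounded, and it tends to zero because $Q$ is symmetric in $(b_1,b_2)$. For $t<\underline u$ only a term of the second kind appears. For $t\ge\bar u$ both values of $H$ are zero. *Q.E.D.*

### A.2. *Proofs of Identification Results*

Under A1 and A3, $\Psi$ is an increasing $C^{R+1}$ diffeomorphism of $[0,1]$. Hence $\psi$, $m^*$, and $\tau^*$ are $C^R$. We need one lemma, proved in Appendix C.

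LEMMA A1: *Assume A1 and A3. Let $j\ge1$, $\eta\in(0,1)$, and $b_0=B(\eta|\bar u)$. There is a constant $\kappa$ such that, for every continuous $\phi$,*
$$\sup_{\Psi(\eta)\le z\le1}|\phi(z)|\le\kappa\sup_{b_0<b<\bar u,\ b\ne\underline u}|(T_j\phi)'(b)|.$$
*The constant is uniform over $\Theta(R,M)$. In particular, $T_j$ is injective on continuous functions. The same holds when $\Psi$ is replaced by the identity, that is, when $(G,g)$ replaces $(\Gamma,\gamma)$ in (7).*

PROOF OF THEOREM 1: (i) By Proposition 2, $P$ determines $K$. It thus determines $[\underline u,\bar u)$, as the set of $t$ for which the limit (4) is not identically zero. By (5),
$$K_3(t,y)=\mu(t)\,g(t|t)^2\,C_{12}(1,\dots,1)\,\Gamma(y|t),\qquad \gamma(t|t)=\Psi'(1)\,g(t|t).$$
This proves (6). Since $\mu$ integrates to one, $\mu$ and $\Gamma$ are identified. So are $\ell$, which is the lower end of the support of $\Gamma$, and $u(\cdot)$, which is the quantile function of $\mu$.

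For $\ell(\bar u)<b<\bar u$, the observable densities are
$$w_0(b)=\frac{d}{db}P(b,\infty,\dots,\infty),\qquad w_1(b)=\frac1I\frac{d}{db}P(b,\dots,b),$$
$$w_2(b)=(I-1)(\partial_1\partial_2P)(b,\dots,b). \tag{A.4}$$
The function $\ell$ is nondecreasing, so such a $b$ lies above the lower boundary in every state. The derivatives in (A.4) are therefore continuous.

The variables $\Gamma(B_i|U)=\Psi(A_i)$ are jointly independent of $U$. Condition on $U=u$ and change variables in one bid for $w_0$ and $w_1$, and in two bids for $w_2$. The conditional densities are $\psi(\Gamma)\gamma$, $m^*(\Gamma)\gamma$, and $\tau^*(\Gamma)\gamma^2$. Integrating over $u$ gives (8), and Lemma A1 identifies $\psi$, $m^*$, and $\tau^*$.

The distribution function of $\Psi(A_1)$ is $\Psi^{-1}$, which gives the first formula in (9). Also $m=m^*(\Psi)\Psi'$ and $\tau=\tau^*(\Psi)\Psi'^2$, so (3) gives the second. Hence $\Psi$, $G$, $B$, $\Omega$, and $V$ are identified.

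Since $G$ is now known, we use (7) with $(G,g)$ in place of $(\Gamma,\gamma)$ for the rest of the proof. The $k$th highest bid has density $T_1\phi_k$, where $\phi_k$ is the continuous density of the $k$th highest rank. Lemma A1 identifies $\phi_k$. Together with $V$, it gives the distribution of the $k$th highest value in each state.

(ii)(a) By (2), $B_i=a_0(X)+a_1(X)Z_i$, where $Z_i=\beta(A_i)$ and $\beta(\alpha)=\int_0^\alpha v\,d\Lambda$ is strictly increasing. By part (i), the same $a_0$, $a_1$, and $\beta$ describe bids in both structures. For each multi-index $k$, the moment $E\prod_iB_i^{k_i}$ equals $E[a_1(X)^{|k|}]\,E\prod_iZ_i^{k_i}$ plus a known combination of moments of $Z$ of lower degree. By induction, all moments of the bounded vector $Z$ agree. Hence the copulas agree.

(ii)(b) Let $d$ be the difference of the two copula densities. For $b\in(\ell(\bar u),\bar u)^I$,
$$\int_{\max_ib_i\vee\underline u}^{\bar u}d\big(G(b_1|u),\dots,G(b_I|u)\big)\prod_ig(b_i|u)\,\mu(u)\,du=0.$$
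Suppose that all derivatives of $d$ of order less than $k$ vanish on the diagonal. This is vacuous for $k=0$. Put $b_i=t+\epsilon e_i$ with $e\in\mathbb R^I$, divide by $\epsilon^k$, and let $\epsilon\to0$. Taylor's formula and dominated convergence give $T_{I+k}\phi=0$, where $\phi(\alpha)$ is the $k$th derivative of $d$ at $(\alpha,\dots,\alpha)$ in the direction $e$. By Lemma A1, $\phi=0$ for every $e$.

By induction, all derivatives of $d$ vanish on the diagonal. Since $d$ is analytic, $d=0$. *Q.E.D.*

PROOF OF THEOREM 2: We construct bids first and define values by (3). If the resulting pair $(V,c)$ satisfies A1, the bids are its equilibrium bids, because (3) has only one bounded solution.

Start from
$$c_0(\alpha)=1+\lambda\sum_{i<j}(1-2\alpha_i)(1-2\alpha_j),$$
with $\lambda>0$ small enough that $c_0$ and all cross partial derivatives of $\log c_0$ are positive. Let $n=R+2$, and let $U$ have density $\mu(u)=\kappa_0u^{n+1}$ on $[1/2,1]$. Let $V_0(\alpha|u)$ be a constant times $u\alpha$. Then $B_0(\alpha|u)=u\beta(\alpha)$ with $\beta$ smooth, and we choose the constant so that $\beta(1)=1$. This structure satisfies A1 and A3. Let $d_0$ be the joint density of the $\beta(A_i)$.

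(i) Let $I=2$. Extend functions on the unit square by zero to the positive quadrant. The bid density of the starting structure is $Sd_0$, where
$$Sd(b)=\kappa_0\int_{1/2}^1d(b/u)\,u^{n-1}\,du.$$

*First structure.* Keep $c_0$ and use the bid function $u\beta(\alpha)+\epsilon e(\alpha,u)$. Here $e\ne0$ is smooth and is supported near an interior point of $[0,1]\times[1/2,1]$. For small $\epsilon$, A1 and A3 hold. The ratio $B/u$ depends on $u$, so by (2) the ratio $V/u$ does too.

Let $\delta$ be the resulting change in the unconditional bid density. If the support of $e$ is small, there are a closed interval $N\subset(1/2,1)$ and a number $b^*<\min N$ such that the conditional joint density changes only when $u\in N$ and $\min_ib_i\le b^*$. Consider three regions.

- Where $\max_ib_i<\min N$, the change is integrated over all of $N$, so $\delta$ is smooth.
- Where $b_1\ne b_2$, the limit of integration $\max_ib_i$ is smooth, so $\delta$ is smooth.
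- Where $\min_ib_i>b^*$, $\delta=0$.

These relatively open regions cover the quadrant. Thus $\delta$ is smooth and symmetric, vanishes for $\max_ib_i\ge\max N$, and is $O(\epsilon)$ in every $C^k$ norm.

*Second structure.* Define
$$r=\frac{n\delta-b\cdot\nabla\delta}{\kappa_0},\qquad d(z)=\sum_{j\ge0}2^{-nj}\,r(2^jz).$$
The series converges in $C^{R+1}$. Its sum is symmetric, is $O(\epsilon)$ in that norm, and is supported in the unit square. Integrating $\partial_u[u^nd(b/u)]$ over $[1/2,1]$ gives
$$(n-b\cdot\nabla)Sd=\kappa_0\big[d(b)-2^{-n}d(2b)\big]=\kappa_0r=(n-b\cdot\nabla)\delta.$$
So $Sd-\delta$ is homogeneous of degree $n$. It has compact support, and is therefore zero. In particular, $\int d=\int\delta=0$.

Let bids be $UZ$, where $Z$ is independent of $U$ and has density $d_0+d$. For small $\epsilon$ this density is positive and affiliated. Let $\tilde\beta$ be its marginal quantile function. Then (3) gives the values $\tilde V=u(\tilde\beta+\tilde\Omega\tilde\beta')$. This function is $C^{R+1}$, vanishes at $\alpha=0$, and tends to $V_0$ in $C^1$ as $\epsilon\to0$. So A1 and A3 hold.

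Both structures have the bid density $Sd_0+\delta$. They differ because $\tilde V/u$ does not depend on $u$.

(ii) Take a smooth $e\ne0$ with compact support in $(0,1/2)$ and $\int e=0$. Take a smooth $a\ne0$ with $\int a\mu=0$. Add $\epsilon\,a(u)\prod_ie(b_i)$ to the conditional joint bid density of the starting structure. This changes neither $P$ nor $G$.

For small $\epsilon$ the density remains positive and affiliated. The values defined by (3) are smooth, close to $V_0$ in $C^1$, and equal to $V_0$ near $\alpha=0$. The stated assumptions therefore hold.

Given $u$, the markup at $b$ is the density of winning divided by the density of tying. Let $\bar e(b)=\int_0^be$. These two densities change by $\epsilon a\,e\,\bar e^{I-1}$ and $(I-1)\epsilon a\,e^2\bar e^{I-2}$. The function $\bar e^2$ must decrease somewhere, so $e\bar e<0$ at some $b$. At that $b$ the two changes have opposite signs whenever $a(u)\ne0$. The markup changes, and hence so does $V$. *Q.E.D.*

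PROOF OF THEOREM 4: By Proposition 2, the interval $[\underline u,\bar u]$ and the function $K$ are identified. Fix $t$ in this interval. It suffices to identify the joint distribution of bids given $U=t$. Indeed, (5) then gives $\mu(t)$, the quantile function of $\mu$ is $u(\cdot)$, and (3) gives $V$.

(i) The point $\ell(t)$ is the lower end of the support of $K_3(t,\cdot)$. The map $s(y)=\varphi^{-1}(G(y|t))$ is a homeomorphism from $(\ell(t),t]$ onto $[0,\infty)$. The function $\chi=\varphi''/\varphi''(0)$ is strictly decreasing. By (5),
$$\frac{K(t,y_3,y_4,t,\dots,t)}{K(t,t,\dots,t)}=\chi\big(s(y_3)+s(y_4)\big).$$

For a second structure with the same $K$, write $\tilde s=\lambda\circ s$, where $\lambda$ is a homeomorphism of $[0,\infty)$. Setting $y_4=t$ gives $\chi=\tilde\chi\circ\lambda$. The general case then gives $\lambda(s+s')=\lambda(s)+\lambda(s')$, so $\lambda$ is linear.

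Rescaling the argument of a generator does not change the copula, so we may take $\tilde s=s$. Then $\tilde\varphi''$ is proportional to $\varphi''$. Both generators vanish at infinity and equal one at zero, so $\tilde\varphi=\varphi$. The copulas agree, and so do the marginals $G=\varphi\circ s$.

(ii) Given $U=t$, bids have density $\sum_k\pi_k\prod_ig_k(b_i)$, where the $g_k=h_k(G)g$ are positive, continuous, and linearly independent. Let $G_k$ be their distribution functions. By (5),
$$K(t,y_3,y_4,y_5,t,\dots,t)=\sum_k\lambda_kG_k(y_3)G_k(y_4)G_k(y_5),\qquad \lambda_k=\mu(t)\pi_kg_k(t)^2.$$
The number $n$ is the rank of the bivariate marginal of this function.

A mixture of $n$ products of three probability measures, with positive weights and with linearly independent components in each coordinate, determines its weights and components up to order (Allman, Matias, and Rhodes (2009, Theorem 8)). Thus the pairs $(\lambda_k,G_k)$ are identified. The $\pi_k$ are proportional to $\lambda_k/g_k(t)^2$ and sum to one, so they are identified too. *Q.E.D.*

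## APPENDIX B: PROOFS OF STATISTICAL PROPERTIES

All constants in this appendix depend only on $(I,R,M,\alpha_0)$. A tilde marks objects belonging to $\tilde\theta$. We use a standard interpolation lemma.

LEMMA B1: *Let $\phi$ be $C^n$ on an interval whose length is bounded away from zero, with $\phi^{(n)}=O(1)$. Suppose that $\phi=O(h^n)$, except possibly within $O(h)$ of the endpoints. Then, for small $h$ and $0\le j\le n$, $\phi^{(j)}=O(h^{n-j})$ on the whole interval.*

PROOF OF PROPOSITION 3: Let $\varepsilon=\|\tilde P-P\|_\infty$ and $h=\varepsilon^{1/(R+2)}$. The case $\varepsilon=0$ is Theorem 1. Since $D_0$ and $D_1$ are bounded, we may assume that $\varepsilon>0$ is small. There are five steps.

*Step 1: The supports are close.* By the Arzelà–Ascoli theorem, $\Theta(R,M)$ is relatively compact in $C^R\times C^{R-1}$. Its limit points satisfy A1 and A3 with $R-1$ in place of $R$. By (A.1), $B$ and $P$ are continuous in this topology.

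Take any sequence of pairs with $\varepsilon\to0$. Each limit pair has a common $P$, and hence a common $B$ by Theorem 1. Therefore $\sup|\tilde B-B|\to0$ as $\varepsilon\to0$, uniformly over pairs. In particular, $\underline u$, $\bar u$, and $\ell(\cdot)$ differ by $o(1)$ between the two structures.

*Step 2: The endpoints $\underline u$ and $\bar u$ differ by $O(h^R)$.* Let $t_0$ be one of these endpoints and $\tilde t_0$ its counterpart, and suppose that $\tilde t_0\ne t_0$. Fix a small constant $\sigma>0$ and let $y=t_0-\sigma$. For small $\sigma$, $y$ is bounded away from $\ell(u)$ and $\tilde\ell(u)$ for $u\le t_0+\sigma$. For $|b-t_0|\le\sigma/2$, let
$$\nu(b)=\partial_1P(b,y,\infty,\dots,\infty)=\int_{b\vee\underline u}^{\bar u}\partial_1C\big(G(b|u),G(y|u),1,\dots,1\big)\,g(b|u)\,\mu(u)\,du.$$
This function is continuous, and it is $C^R$ with bounded norm on each side of $t_0$. Its derivative jumps at $t_0$. The size of the jump is the integrand at $b=u=t_0$, which is bounded away from zero. The same holds for $\tilde\nu$ at $\tilde t_0$.

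The points $t_0$ and $\tilde t_0$ cut the interval into three pieces. On the two outer pieces, $\Delta=\nu-\tilde\nu$ has a $C^{R+1}$ primitive that is $O(\varepsilon)$. Lemma B1 with $n=R+1$ gives $\Delta=O(h^R)$ and $\Delta'=O(h^{R-1})$ on those pieces.

The middle piece has length $o(1)$, and $\Delta''$ is bounded on it. Because of the jump, $\Delta'$ has constant sign there and is bounded away from zero. Since $\Delta=O(h^R)$ at both ends of this piece, $|\tilde t_0-t_0|=O(h^R)$.

*Step 3: The kink.* Choose $\eta\in\{\alpha_0/2,\alpha_0\}$ so that $b_0=B(\eta|\bar u)$ is bounded away from $\underline u$. This is possible because $B'$ is bounded below. Let $J$ be the intersection of the two supports of $U$, and let
$$\mathcal D=\{(y,t):t\in J,\ B(\eta|t)\le y\le t\}.$$

Fix $(y,t)\in\mathcal D$ with $t+2h\in J$, and consider $H(b_1,b_2;y,\infty,\dots,\infty)$ on the triangle $t\le b_2\le b_1\le t+2h$. Split the integral (A.3) at $u=t+2h$. Below that point we have $\ell(u)<y\le u$, so the integrand is jointly $C^R$. Above it, the limits are fixed and the integrand is $C^R$ in $(b_1,b_2)$. Hence $H$ has bounded $C^R$ norm on the triangle, and $K_3(t,y)$ is the value of $(\partial_2-\partial_1)H$ at the vertex $(t,t)$. By Step 1, the same holds for $\tilde\theta$.

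Let $\zeta$ be a smooth kernel supported in $\{0<s_2<s_1<2\}$, with integral one and vanishing moments of orders $1,\dots,R$. By Taylor's formula,
$$K_3(t,y)=\int\zeta(s)\,(\partial_2-\partial_1)H(t+hs_1,t+hs_2;y,\infty,\dots,\infty)\,ds+O(h^{R-1}).$$
After three integrations by parts, the integral is a linear functional of $P$ with norm $O(h^{-3})$. Hence
$$\tilde K_3-K_3=O(h^{R-1}+\varepsilon h^{-3})=O(h^{R-1}).$$

By (5), $K_3$ and $\tilde K_3$ have bounded $C^R$ norms on $\mathcal D$. Apply Lemma B1 along each curve $t\mapsto(B(\alpha|t),t)$ with $\alpha\ge\eta$. This extends the bound to all of $\mathcal D$. Now use (6) and apply Lemma B1 in $y$. This gives
$$\tilde\Gamma-\Gamma=O(h^{R-1})\ \text{ and }\ \tilde\gamma-\gamma=O(h^{R-2})\ \text{ on }\mathcal D,\qquad \tilde\mu-\mu=O(h^{R-2})\ \text{ on }J. \tag{B.1}$$
For the last bound, Step 2 shows that the parts of the supports outside $J$ change the normalizing constant in (6) by only $O(h^R)$.

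*Step 4: The integral equations.* Let $b\in[b_0,\bar u]$ be more than $4h$ away from $\underline u$ and from $\bar u$. Then $b$ lies above every lower boundary of both structures.

In both structures, $w_0$ and $w_1$ have bounded $C^R$ norms on $[b,b+3h]$. So does $\partial_1\partial_2P(b_1,b_2,y,\dots,y)$ on the simplex $b\le y\le b_2\le b_1\le b+3h$, by (A.3). Smooth these functions as in Step 3, with kernels supported in those sets. The expressions (A.4) involve at most two derivatives of $P$, so
$$\tilde w_i(b)-w_i(b)=O(h^R+\varepsilon h^{-2})=O(h^R),\qquad i=0,1,2.$$

Let $w=T_j\phi$ be any of the three equations (8), and put
$$r=T_j(\phi-\tilde\phi)=(w-\tilde w)+(\tilde T_j-T_j)\tilde\phi.$$
If $b\ge b_0$, $u\in J$, and $u\ge b$, then $(b,u)\in\mathcal D$. Since $\tilde\phi$ is Lipschitz, (B.1) and Step 2 give $(\tilde T_j-T_j)\tilde\phi=O(h^{R-2})$. Thus $r=O(h^{R-2})$, except possibly within $4h$ of $\underline u$ and $\bar u$.

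By (7), $r$ has bounded $C^R$ norm on each of the at most two intervals into which $\underline u$ divides $[b_0,\bar u]$. By the choice of $\eta$, their lengths are bounded away from zero. Lemma B1 gives $r'=O(h^{R-3})$ on each of them. By Lemma A1,
$$|\tilde\psi-\psi|+|\tilde m^*-m^*|+|\tilde\tau^*-\tau^*|=O(h^{R-3})\quad\text{on }[\Psi(\eta),1]. \tag{B.2}$$

*Step 5: Values.* Let $t\in J$, $\alpha\ge\eta$, and $b=B(\alpha|t)$. The denominators in (9) are bounded away from zero. By (B.1) and (B.2),
$$\tilde G(b|t)=\alpha+O(h^{R-3}),\qquad \tilde\xi(b|t)=V(\alpha|t)+O(h^{R-3}).$$
In the second structure, a bidder of rank $\tilde G(b|t)$ bids $b$ and has the value $\tilde\xi(b|t)$. Since $\tilde B$ and $\tilde V$ are Lipschitz, they differ from $B$ and $V$ by $O(h^{R-3})$ at $(\alpha|t)$.

The functions $u(x)$ and $\tilde u(x)$ are the quantile functions of $\mu$ and $\tilde\mu$. By (B.1) and Step 2, for each $x$ both lie within $O(h^{R-2})$ of a common point $t\in J$. Lipschitz continuity in the state then gives $D_0=O(h^{R-3})$.

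Lemma B1, applied in $\alpha$, gives $\tilde V'-V'=O(h^{R-4})$ for $\alpha\ge\alpha_0$. Let $v=V(\alpha,x)$ with $\alpha_0\le\alpha\le1-\alpha_0$. Then $v=\tilde V(\tilde\alpha,x)$ for some $\tilde\alpha=\alpha+O(h^{R-3})$. Since $f(v|x)=1/V'(\alpha,x)$ and $\tilde f(v|x)=1/\tilde V'(\tilde\alpha,x)$, we obtain $D_1=O(h^{R-4})$. *Q.E.D.*

## APPENDIX C: PROOFS OF LEMMAS

PROOF OF LEMMA A1: For $b\ge b_0$ and $b\vee\underline u\le u\le\bar u$, we have $G(b|u)\ge\eta$. Hence $\partial_u\Gamma=-\gamma\,\partial_uB$ is negative and bounded away from zero. Substituting $z=\Gamma(b|u)$ in (7) gives
$$T_j\phi(b)=\int_{z_0(b)}^{z_1(b)}\phi(z)\,k(b,z)\,dz,\qquad k=\frac{\gamma^j\mu}{|\partial_u\Gamma|},$$
where $z_0(b)=\Gamma(b|\bar u)$ and $z_1(b)=\Gamma(b\,|\,b\vee\underline u)$.

By Proposition 1, $k$ is $C^1$ and bounded away from zero. The function $z_0$ maps $[b_0,\bar u]$ onto $[\Psi(\eta),1]$, with derivative bounded away from zero. For $b>\underline u$ we have $z_1=1$. For $b<\underline u$, $z_1'$ is bounded and $z_1-z_0\ge\sigma$ for a constant $\sigma>0$.

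Differentiate at $b\ne\underline u$ and solve for $\phi(z_0(b))$. Let $\delta$ be the supremum of $|(T_j\phi)'|$. With $z=z_0(b)$,
$$|\phi(z)|\le\kappa_1\Big(\delta+\sup_{z+\sigma\le z'\le1}|\phi(z')|+\int_z^1|\phi|\Big),$$
where an empty supremum is zero. Let $N$ be the supremum of $e^{\lambda z}|\phi(z)|$ over $[\Psi(\eta),1]$. Multiplying by $e^{\lambda z}$ and using the continuity of $\phi$, we get
$$N\le\kappa_1e^\lambda\delta+\kappa_1\big(e^{-\lambda\sigma}+1/\lambda\big)N.$$
Choose $\lambda$ so large that the coefficient of $N$ on the right is at most $1/2$. This proves the inequality, and all the constants are uniform over $\Theta(R,M)$.

Letting $\eta\downarrow0$ gives injectivity. The argument uses only that $\Psi$ is an increasing $C^2$ diffeomorphism, so it also applies to the identity. *Q.E.D.*

PROOF OF LEMMA B1: Fix a point $t$ of the interval. Within $O(h)$ of $t$ there is a subinterval of length $h$ on which $\phi=O(h^n)$. By Taylor's formula, the polynomial
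$$s\mapsto\sum_{j<n}\phi^{(j)}(t)\,\frac{h^js^j}{j!}$$
is then $O(h^n)$ on a unit interval at bounded distance from the origin. All norms on polynomials of degree less than $n$ are equivalent, so each coefficient is $O(h^n)$. This proves the bound for $j<n$. The case $j=n$ holds by assumption. *Q.E.D.*
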